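# Maximize to Explore Without the Minimax: The Optimal Regret of Single-Level Model-Free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online reinforcement learning (RL) with general function approximation, the Maximize to Explore (MEX) framework of Liu et al. (2023) explores by maximizing one unconstrained objective. However, its model-free objective has a second optimization over the hypothesis class nested inside it, and this inner problem relies on Bellman completeness. We determine what can be achieved without it. For coverable Markov decision processes with horizon $H$ and $A$ actions, we propose Block-MEX, which uses only single-level maximizations and assumes only that $Q^*$ is realizable. We also prove a matching lower bound. Up to polynomial factors in the problem parameters, the optimal regret after $K$ episodes is

$$K^{\,1-\Theta\left(2^{-H/\log_A K}\right)}.$$

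For fixed $A$ and polynomial coverability, the optimal cost of finding a near-optimal policy is $A^{(1+o(1))H/\log_2H}$. The lower bound holds for single-level learners even under Bellman completeness, and for all learners under realizability alone. The same formulas therefore give the minimax complexity of online RL under coverability and realizability, a problem raised by Xie et al. (2023).

## 1 Introduction

A sample-efficient RL agent must estimate, plan and explore. Liu et al. (2023) showed that these tasks can share one objective. In every episode, their algorithm MEX selects the hypothesis that maximizes its own optimal value minus a fixed multiple of its loss. This gives $\widetilde O(\sqrt K)$ regret without confidence sets or posterior sampling. Much of the appeal is that the learner only has to maximize, as in supervised learning.

For model-based hypotheses the loss is a negative log-likelihood. For model-free hypotheses it is a squared temporal-difference error *minus an infimum over the hypothesis class*. The infimum cancels the variance of the regression target, provided that the class is closed under Bellman backups. Model-free MEX is thus a max-min procedure that needs Bellman completeness. The deep RL implementation of Liu et al. omits the infimum.

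Without this device, the best general guarantee we know for coverable problems comes from importance sampling over whole trajectories. It costs about $A^H$ episodes and uses neither value functions nor coverability. This leads to the following question:

<p align="center"><i>What is the best regret that a model-free learner can achieve by single-level maximization?</i></p>

We answer it with one threshold. Let $B$ bound the coverability, the log-size of the class and the other polynomial parameters. With a budget of $n$ episodes and maximizations, the longest horizon that can be solved is

$$\log_A n\cdot\big(\log_2\log_B n\pm O(1)\big).\tag{1.1}$$

The first factor is the number of steps that importance sampling can cross. The second is the number of such crossings that value functions can join together. Each joint squares the required accuracy, and a budget of $n$ pays for $\log_2\log_Bn$ squarings. Our lower bound shows that every one of these squarings is necessary.

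### 1.1 Main Contributions

1. We propose Block-MEX, which runs a MEX-type objective inside blocks of steps. It uses no nested optimization, completeness or resets. For polynomial problem parameters it learns with $A^{o(H)}$ episodes (Theorem 4.1).
2. We construct instances that match its horizon up to the additive constant in (1.1) (Theorem 4.2). The construction is hard for single-level learners with a Bellman-complete class, and for unrestricted learners with a realizable class. At this precision, completeness gives no worst-case benefit to a single-level learner.
3. We deduce the optimal regret curve, whose lower bound holds already at coverability $2$ (Corollary 4.3). We also obtain the optimal sample complexity, with the exact leading constant in the exponent (Corollary 4.4).

### 1.2 Related Works

**Model-free RL with general function approximation.** The subtracted infimum is the remedy of Antos et al. (2008) for the double-sampling problem (Baird, 1995). It appears in GOLF (Jin et al., 2021) and MEX, and in a soft form in posterior sampling (Dann et al., 2021; Zhong et al., 2022). Under low Bellman rank it can be avoided by testing average Bellman errors (Jiang et al., 2017). Coverability does not imply low Bellman rank.

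**Coverability.** Xie et al. (2023) introduced coverability and proved $\widetilde O(\sqrt K)$ regret under completeness. They left open whether realizability suffices. Mhammedi et al. (2024) proved that it does when the learner can reset to visited states. Our Lemma C.1 is a version of the potential argument of Xie et al. Exploring with a mixture of policies that permits a square-root change of measure follows Amortila et al. (2024).

**Policy search.** Block-MEX uses random-trajectory estimates (Kearns et al., 1999) and backward policy optimization (Bagnell et al., 2003). It commits to its policy from front to back, as in Ross and Bagnell (2010).

**Lower bounds.** Realizability and coverage are insufficient in several offline problems (Foster et al., 2022; Jia et al., 2024; Liu, Snyder and Wei, 2026). Exponential bounds are also known for learning from a policy class alone (Krishnamurthy et al., 2025; Li, 2026). We borrow the device of hiding latent states behind random labels from this literature (see also Sekhari et al., 2021). Dann et al. (2018), Golowich et al. (2024) and Rohatgi and Foster (2025) study which supervised-learning oracles suffice for exploration. Our oracle accepts arbitrary objectives, and we treat it by a counting argument in the style of Baker et al. (1975).

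### 1.3 Notations and Outlines

We write $[n]=\{1,\dots,n\}$, and $\mathrm{Ber}(p)$ for the Bernoulli law. Logarithms without a base are natural, and $\lesssim$ hides an absolute constant.

Section 2 gives the setting. Section 3 presents Block-MEX, and Section 4 states its guarantee and the matching lower bound. Section 5 constructs the hard examples. The proofs are in Appendices A to C.

## 2 Preliminaries

### 2.1 Episodic Markov Decision Process and Online Reinforcement Learning

We consider a Markov decision process (MDP) with horizon $H$, countable layered state spaces, $A\ge2$ actions and a fixed initial state $x_1$. The transition kernels $\mathbb P_h$ are unknown. The rewards $r_h$ are known and nonnegative, and they sum to at most $1$ along every trajectory. The optimal value functions are $Q^*$ and $V^*$, and the Bellman operator is

$$(\mathcal T_hg)(x,a)=r_h(x,a)+\mathbb E_{x'\sim\mathbb P_h(\cdot\mid x,a)}\Big[\max_{a'}g(x',a')\Big].$$

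A policy $\pi$ is $\epsilon$-optimal if $V_1^\pi(x_1)\ge V_1^*(x_1)-\epsilon$. Regret is charged to the actions actually executed:

$$\mathrm{Regret}(K)=KV_1^*(x_1)-\mathbb E[\text{total reward in }K\text{ episodes}].$$

### 2.2 Function Approximation: Model-Free Hypothesis and Coverability

As in Liu et al. (2023) and Xie et al. (2023), the hypothesis class is a finite product $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_H$. Each $\mathcal H_h$ consists of $[0,1]$-valued state-action functions. For $f\in\mathcal H$, let $V_{h,f}(x)=\max_af_h(x,a)$, with $f_{H+1}=0$. Let $\pi_f$ be the greedy policy, with ties broken by a fixed order. The set $\Pi_{\mathcal H}=\{\pi_f:f\in\mathcal H\}$ is closed under switching from one member to another at a fixed step.

The class is *realizable* if $Q^*\in\mathcal H$. It is *Bellman complete* if $\mathcal T_hf_{h+1}\in\mathcal H_h$ for all $f\in\mathcal H$ and $h\in[H]$. Completeness implies realizability.

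**Definition 2.1 (Coverability; Xie et al., 2023).** Let $d_h^\pi$ be the law of $(x_h,a_h)$ under $\pi$. The coverability is

$$C_{\rm cov}=\max_h\,\inf_{\mu}\,\max_{\pi\in\Pi_{\mathcal H}}\Big\|\frac{d_h^\pi}{\mu}\Big\|_\infty=\max_h\sum_{x,a}\max_{\pi\in\Pi_{\mathcal H}}d_h^\pi(x,a),$$

where $\mu$ ranges over probability distributions.

### 2.3 Nested and Single-Level Objectives

In episode $k$, model-free MEX executes $\pi_{f^k}$, where $f^k$ maximizes $V_{1,f}(x_1)-\eta\sum_h\mathcal L_h^{k-1}(f)$ and

$$\mathcal L_h^{k}(f)=\sum_{s\le k}\big(f_h(x_h^s,a_h^s)-r_h^s-V_{h+1,f}(x_{h+1}^s)\big)^2-\inf_{g\in\mathcal H_h}\sum_{s\le k}\big(g(x_h^s,a_h^s)-r_h^s-V_{h+1,f}(x_{h+1}^s)\big)^2.\tag{2.1}$$

We record the following consequence of known results for comparison.

**Proposition 2.2 (Regret of the nested objective).** Suppose $\mathcal H$ is Bellman complete and $C_{\rm cov}\le C$. With a suitable $\eta$, MEX satisfies

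$$\mathrm{Regret}(K)\lesssim\sqrt{CHK\log(1+K)\,\big(CH+H\log(HK)+\log|\mathcal H|\big)}.$$

*Proof.* See Appendix C. ∎

Evaluating (2.1) at one hypothesis requires a search over the class. The next definition excludes this and permits everything else.

**Definition 2.3 (Single-level learner).** A single-level learner has unlimited computation, but accesses $\mathcal H$ only through calls of the following kind.

- It chooses $q\ge1$ and any real function $J$ on $q$-tuples of candidate hypotheses. The choice may depend on its observations, earlier answers and random bits.
- It receives the full tables of a maximizer of $J$ over $\mathcal H^q$. Ties are broken by an order that does not depend on the instance.

Calls may be made at any time, including during an episode. The *oracle cost* is the sum of $q$ over all calls.

This covers regression on frozen targets, value-biased residual minimization, disagreement bonuses and jointly trained ensembles. It also covers every method that alternates between the outer and inner problems of (2.1).

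We study two settings.

- **Setting I.** The class is Bellman complete and the learner is single-level.
- **Setting II.** The class is only realizable, but the learner is given it in full, at no cost.

Our algorithm is single-level and uses only realizability, so it applies to both.

## 3 Algorithm Framework: Block-MEX

The algorithm takes a budget $n$ and an integer size parameter $B$. It cuts the horizon into consecutive blocks. Block $m$ starts at step $t_m$ and has length

$$L_m=\big\lfloor\log_An-2^{m+5}\log_AB\big\rfloor.\tag{3.1}$$

The last block, numbered $M$, is shortened so that $t_{M+1}=H+1$. The other parameters are

$$T_m=B^{\,2^{m+3}-m-5},\qquad\eta_m=\frac1{BT_m},\qquad n_m=B^3\,T_{m+1}^2\,A^{L_m}.\tag{3.2}$$

Note that $T_{m+1}=B^{m+4}T_m^2$. Block $m$ will be solved to accuracy $B/T_m$.

**Estimation within a block.** A *roll-in* $p$ for block $m$ is a mixture of policies in $\Pi_{\mathcal H}$, used before step $t_m$. For $m=1$ it is empty. We write $p\circ\pi$ for following $p$ and then $\pi$. Within block $m$, let $x=x_{t_m}$ and $x'=x_{t_{m+1}}$, and let $R$ be the reward collected in the block. Dropping the step index of $V$, define

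$$\Delta_{f,g}=|V_f(x')-V_g(x')|,\qquad Y_g=R+V_g(x').$$

The algorithm collects $n_m$ episodes that follow $p$ and then act uniformly. It estimates the mean of a variable $Z$ under $p\circ\pi$ by

$$\widehat{\mathbb E}_\pi[Z]=\frac1{n_m}\sum_{i=1}^{n_m}A^{L_m}\,\mathbf 1\{\text{episode }i\text{ agrees with }\pi\text{ throughout block }m\}\,Z^i.\tag{3.3}$$

**Algorithm 1 (Block-MEX).** For $m=1,\dots,M$, let $p$ be the policy already fixed on the earlier blocks. Call $\mathrm{Fit}(m,p)$ and fix the returned policy on block $m$. Output the concatenation.

The procedure $\mathrm{Fit}(m,p)$ is as follows.

1. Collect $n_m$ fresh episodes and form the estimates (3.3).
2. If $m=M$, set $Y=R$ and go to Step 5.
3. For $k=1,\dots,T_{m+1}$, solve
$$(\pi^k,f^k,g^k)=\operatorname*{argmax}_{\pi\in\Pi_{\mathcal H},\ f,g\in\mathcal H}\Big\{\widehat{\mathbb E}_\pi[\Delta_{f,g}]-\eta_m\sum_{s<k}\widehat{\mathbb E}_{\pi^s}[\Delta_{f,g}^2]\Big\}.\tag{3.4}$$
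4. Let $p'$ be the uniform mixture of the $p\circ\pi^k$. Let $\hat g$ be the hypothesis returned by $\mathrm{Fit}(m+1,p')$, and set $Y=Y_{\hat g}$.
5. Solve $\hat\pi=\operatorname{argmax}_{\pi\in\Pi_{\mathcal H}}\widehat{\mathbb E}_\pi[Y]$.
6. Solve $\hat f=\operatorname{argmin}_{f\in\mathcal H}\widehat{\mathbb E}_{\hat\pi}[(V_f(x)-Y)^2]$, and return $(\hat\pi,\hat f)$.

Objective (3.4) has the MEX form: a planned return minus a fixed multiple of a squared loss on earlier choices. Here the return is the disagreement between two hypotheses at the end of the block. Both are evaluated at the same state, so no variance term needs to be cancelled. Steps 3, 5 and 6 are single-level calls with $q\le3$.

## 4 Regret Analysis for the Block-MEX Framework

**Theorem 4.1 (Guarantee of Block-MEX).** Suppose $Q^*\in\mathcal H$. Let $B\ge\max\{128,A,H,C_{\rm cov},\log|\mathcal H|\}$ be an integer, and let $n\ge B$ satisfy

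$$H\le\log_An\cdot\big(\log_2\log_Bn-9\big).\tag{4.1}$$

Then Block-MEX uses at most $n/B$ episodes and has oracle cost at most $n/B$. With probability at least $1-1/B$, it outputs a $1/B$-optimal policy.

*Proof.* See Appendix A.1. ∎

The proof passes between two norms. Regression controls a value error in $L^2$, while policy optimization needs it in $L^1$ under every policy. Objective (3.4) performs the change of norm and the change of measure with a single square root. This is the source of the base $2$ in (4.1). The next theorem shows that both bases in (4.1), $A$ and $2$, are optimal.

**Theorem 4.2 (Matching lower bound).** Let $\rho\in(0,1]$, and let $n\ge B\ge(30AH)^4$ satisfy

$$H\ge\log_An\cdot\big(\log_2\log_Bn+17\big).\tag{4.2}$$

In each of Settings I and II, there is a family of instances with

$$C_{\rm cov}\le1+\rho(B-1),\qquad\log|\mathcal H|\le4H^2\log A,$$

such that every learner with $K\le n$ episodes and oracle cost at most $n$ has the following two properties.

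1. On some instance, $\mathrm{Regret}(K)\ge\rho K/4$.
2. On some instance, it outputs a $\rho/4$-optimal policy with probability at most $1/4$.

*Proof.* See Section 5 and Appendix A.2. ∎

Conditions (4.1) and (4.2) differ only by an additive constant inside the parentheses. This precision determines the regret curve.

**Corollary 4.3 (Optimal regret).** Let $K\ge2$ and $\alpha=2^{-H/\log_AK}$. Let $B_0\ge\max\{128,A,4H^2\log A\}$ be an integer. In either setting, let $\mathfrak R(K)$ be the minimax regret over instances with $C_{\rm cov},\log|\mathcal H|\le B_0$, for learners with oracle cost at most $K$. Then

$$\frac{K^{\,1-2^{17}\alpha}}{4(30AH)^4}-1\ \le\ \mathfrak R(K)\ \le\ B_0\,K^{\,1-2^{-9}\alpha}.$$

The lower bound uses only instances with $C_{\rm cov}\le2$.

*Proof.* See Appendix A.3. ∎

For example, take $K=A^{H/\lambda}$ with a fixed $\lambda\ge1$, and let $H$ grow with $A$ fixed. Whole-trajectory importance sampling gives no sublinear guarantee here. The optimal regret is $K^{1-\Theta(2^{-\lambda})}$, up to polynomial factors. Under completeness, the nested objective attains $\sqrt K$ for every $\lambda$. We have not optimized the constants $2^{-9}$ and $2^{17}$.

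**Corollary 4.4 (Optimal sample complexity).** Fix $A\ge2$ and an integer $c\ge5$. Consider instances with $C_{\rm cov},\log|\mathcal H|\le H^c$. Let $n^*(H)$ be the least common bound on episodes and oracle cost with which some learner finds a $1/4$-optimal policy, with probability at least $1/2$, on every such instance. In both settings, as $H\to\infty$,

$$\log_An^*(H)=\frac{H}{\log_2H-2\log_2\log_2H+O(1)}.$$

*Proof.* See Appendix A.3. ∎

## 5 Examples on Which Block-MEX Is Optimal

The examples contain many locks driven by the same actions. One is genuine and the rest are decoys. A decoy looks exactly like the genuine lock unless the learner follows it for $L$ consecutive steps. The chance of reviving a lock is squared from one stage to the next, mirroring the schedule (3.2).

### 5.1 The Markov Decision Process

Take positive integers $L,M$ and $\omega>0$ such that

$$H_0:=M(L+1)+2\le H,\qquad\omega<\frac1{4M},\qquad\omega^{2^{M-1}}\le A^{-L},\qquad A^L\ge192nM.\tag{5.1}$$

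For $m\in[M]$, set

$$\omega_m=\omega^{2^{m-1}},\quad\kappa_m=\frac{M+1-m}{4M},\quad\gamma=\frac1{4M},\quad N=A^{2L},\quad D=\lceil16nH^2A^L\rceil.$$

An instance is specified by the index $\theta^*\in[N]$ of the genuine lock and by bijections $\sigma^\theta:\{0,1\}\times[D]\to[2D]$, one for each $\theta\in[N]$.

**States.** Lock $\theta$ has a visible bit $v^\theta$ and a hidden bit $u^\theta$. It is *alive* if $v^\theta=1$. We call $z=(v^\theta,u^\theta)_{\theta\in[N]}$ the *configuration*. There is also a flag $\beta\in\{0,1\}$. A state *in play* has the form

$$\big(\beta,\ (v^\theta,c^\theta,y^\theta)_{\theta\in[N]}\big),\qquad y^\theta=\sigma^\theta(u^\theta,i^\theta).$$

At every step, the *cues* $c^\theta\in[A]$ and the indices $i^\theta\in[D]$ are drawn afresh, uniformly and independently. The *label* $y^\theta$ determines $u^\theta$, so the rules below define an MDP. The remaining states are $x_1$, a goal state, and an absorbing state $\bot$ with zero reward.

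**Dynamics.** After step 1 there are $M$ *stages*. Each consists of $L$ *moves* followed by one *gate*.

- **Start.** Whatever the first action, with probability $\rho$ play starts with $\beta=0$ and all $(v^\theta,u^\theta)=(1,1)$. Otherwise the next state is $\bot$.
- **Move in stage $m$.** If the action equals $c^\theta$, lock $\theta$ is *kept* and its bits are unchanged. Otherwise it is *reset*. A reset draws $v^\theta\sim\mathrm{Ber}(\omega_m/L)$. It independently draws $u^\theta\sim\mathrm{Ber}(\gamma)$ for a decoy, and sets $u^\theta=0$ for the genuine lock. A reset that draws $v^\theta=1$ is a *revival*.
- **Checkpoint.** This is applied within the transition of the last move of each stage, after the resets. A decoy dies if $u^\theta=1$. The genuine lock dies independently with probability $\gamma$. If $u^{\theta^*}=1$, the flag is set to $1$ for the rest of the episode. Finally all hidden bits are set to $1$.
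- **Gate $m$.** Action $1$ *quits*: it pays $\kappa_m$ and leads to $\bot$. For $m<M$, any other action leaves the configuration unchanged. For $m=M$, any other action leads to the goal if the genuine lock is alive, and to $\bot$ otherwise. The goal pays $1$ at step $H_0$ and leads to $\bot$.
- **Synchronization.** The draws of different locks are independent, with one exception. While $\beta=1$, all decoys share one cue and one reset draw at each step.

Synchronization does not change the marginal dynamics of any lock. Its role is to keep coverability small for policies that follow the genuine lock and later switch to a decoy.

Under any policy, given the history before stage $m$, a fixed lock has a revival in that stage with probability at most $\omega_m$. We use this union bound repeatedly.

### 5.2 The Hypothesis Classes

For $h<H_0$, let $F_h^\theta$ be the function $Q_h^*$ of an instance in which lock $\theta$ is genuine. On states in play it depends only on $(v^\theta,c^\theta)$ and the action. It does not depend on the bijections.

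For $h<j<H_0$, let

$$G_{h,j}^\theta=\mathcal T_h\cdots\mathcal T_{j-1}F_j^\theta,$$

computed in an instance in which lock $\theta$ is a decoy. On states in play it depends only on $(v^\theta,u^\theta,c^\theta)$ and the action. It depends on the instance only through $\sigma^\theta$.

For $h<H_0$, define

$$\mathcal F_h=\{F_h^\theta:\theta\in[N]\},\qquad\mathcal H_h^{\theta^*}=\mathcal F_h\cup\{G_{h,j}^\theta:\theta\ne\theta^*,\ h<j<H_0\}.$$

For $h\ge H_0$, both sets are $\{r_h\}$. We use $\mathcal H^{\theta^*}$ in Setting I. In Setting II we use its subclass $\mathcal F$, which is the same for all instances.

**Proposition 5.1 (Representation).** The class $\mathcal H^{\theta^*}$ is Bellman complete, and $\mathcal F$ is realizable. Moreover, $\log|\mathcal H^{\theta^*}|\le4H^2\log A$ and $V_1^*(x_1)\ge3\rho/4$.

*Proof.* See Appendix B.1. ∎

**Proposition 5.2 (Coverability).** For both classes, $C_{\rm cov}\le1+886\rho A^2H^2/\omega$.

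*Proof.* See Appendix B.2. ∎

The bound involves only $\omega$, although $\omega_m$ decays doubly exponentially. In stage $m$, a greedy policy can inflate the probability of a configuration by about $\omega_{m-1}/\omega_m$. Unless it raises the flag, however, it passes the first $m-2$ gates with probability at most $\omega_1\cdots\omega_{m-2}$. The product of these two factors is exactly $1/\omega$.

**Proposition 5.3 (Indistinguishability).** Draw $\theta^*$ and the bijections uniformly and independently. A single-level learner for $\mathcal H^{\theta^*}$, with at most $2n$ episodes and oracle cost at most $n$, ever reaches the goal with probability at most $1/16$. This also holds conditionally on the start coins of all episodes.

*Proof.* See Appendix B.3. ∎

## 6 Conclusions

We have determined the cost of removing the inner infimum from model-free MEX on coverable MDPs. Single-level maximization extends the horizon reachable by importance sampling by a factor of $\log_2\log_Bn\pm O(1)$. The same limit holds for arbitrary learners when completeness is replaced by realizability.

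The lower bound has two restrictions. In Setting I it concerns black-box access, so it does not exclude algorithms that exploit a particular parameterization. It also measures coverability over greedy policies, as Xie et al. (2023) do. If coverability is bounded over all policies, Theorem 4.1 still applies, but we do not know whether it is tight.

## References

- Amortila, P., Foster, D. J. and Krishnamurthy, A. (2024). Scalable online exploration via coverability. *ICML*.
- Antos, A., Szepesvári, C. and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning* 71.
- Bagnell, J. A., Kakade, S., Ng, A. Y. and Schneider, J. (2003). Policy search by dynamic programming. *NeurIPS*.
- Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.
- Baker, T., Gill, J. and Solovay, R. (1975). Relativizations of the P =? NP question. *SIAM Journal on Computing* 4.
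- Dann, C., Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. E. (2018). On oracle-efficient PAC RL with rich observations. *NeurIPS*.
- Dann, C., Mohri, M., Zhang, T. and Zimmert, J. (2021). A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Golowich, N., Moitra, A. and Rohatgi, D. (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.
- Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. E. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
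- Jin, C., Liu, Q. and Miryoosefi, S. (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
- Kearns, M., Mansour, Y. and Ng, A. Y. (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Krishnamurthy, A., Li, G. and Sekhari, A. (2025). The role of environment access in agnostic reinforcement learning. *COLT*.
- Li, G. (2026). The sample complexity of policy learning with mu-resets. arXiv:2608.07772.
- Liu, H., Snyder, B. and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107.
- Liu, Z., Lu, M., Xiong, W., Zhong, H., Hu, H., Zhang, S., Zheng, S., Yang, Z. and Wang, Z. (2023). Maximize to explore: One objective function fusing estimation, planning, and exploration. arXiv:2305.18258.
- Mhammedi, Z., Foster, D. J. and Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
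- Rohatgi, D. and Foster, D. J. (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.
- Ross, S. and Bagnell, J. A. (2010). Efficient reductions for imitation learning. *AISTATS*.
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y. and Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N. and Kakade, S. M. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zhong, H., Xiong, W., Zheng, S., Wang, L., Wang, Z., Yang, Z. and Zhang, T. (2022). GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962.

## Appendix A. Proof of Main Theoretical Results

Throughout this appendix, $\ell=\log_An$ and $b=\log_Bn$.

### A.1 Proof of Theorem 4.1

**The blocks cover the horizon.** By (4.1), $b>2^9$. Also $\ell\ge b$, because $A\le B$. Let $\bar M=\lfloor\log_2b\rfloor-6$. For $m\le\bar M$, the length in (3.1) is

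$$\lfloor\ell(1-2^{m+5}/b)\rfloor\ge\lfloor\ell/2\rfloor\ge1.$$

Since $\sum_{m\le\bar M}2^{m+5}\le b$ and $\bar M\le\ell$, these lengths sum to at least

$$\bar M\ell-\ell-\bar M\ge\ell(\bar M-2)\ge\ell(\log_2b-9)\ge H.$$

The blocks are therefore well defined, and $M\le H\le B$.

**Cost.** There are at most $M^2\le B^2$ invocations of Fit. By (3.1) and (3.2),

$$n_m=B^{\,2^{m+5}-2m-9}A^{L_m}\le nB^{-11}.$$

Apart from its recursive call, an invocation has oracle cost at most $3T_{m+1}+2\le n_m$. Both totals are at most $n/B$.

**Concentration.** Fix an invocation $\mathrm{Fit}(m,p)$ and condition on the history before it. Write $\mathbb E_\pi$ for expectation under $p\circ\pi$. Consider the variables

$$Z\in\big\{\Delta_{f,g},\ \Delta_{f,g}^2,\ Y_g,\ (V_f(x)-Y_g)^2:\ f,g\in\mathcal H\big\},$$

all of which lie in $[0,4]$. Each summand of (3.3) has mean $\mathbb E_\pi[Z]$, lies in $[0,4A^{L_m}]$, and has second moment at most $16A^{L_m}$. For $\xi\le1$, Bernstein's inequality gives

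$$\Pr\big(|\widehat{\mathbb E}_\pi[Z]-\mathbb E_\pi[Z]|>\xi\big)\le2\exp\Big(-\frac{n_m\xi^2}{35A^{L_m}}\Big).$$

There are at most $4|\mathcal H|^3$ pairs $(\pi,Z)$. Except with probability $8B^2e^{3B-B^3/35}\le1/B$, every invocation therefore satisfies

$$|\widehat{\mathbb E}_\pi[Z]-\mathbb E_\pi[Z]|\le1/T_{m+1}\qquad\text{for all }\pi\in\Pi_{\mathcal H}\text{ and all such }Z.\tag{A.1}$$

We work on this event. Uniformity allows us to apply (A.1) to the data-dependent choices of the algorithm.

**Lemma A.1.** Every invocation $\mathrm{Fit}(m,p)$ returns $(\hat\pi,\hat f)$ such that

$$\text{(a)}\quad\mathbb E_{\hat\pi}\big[V^*(x)-R-V^*(x')\big]\le\frac B{T_m},\qquad\qquad\text{(b)}\quad\mathbb E_p\big[(V_{\hat f}(x)-V^*(x))^2\big]\le\frac B{T_m}.$$

*Proof.* We use backward induction on $m$. Put $\zeta=1/T_m$, $T=T_{m+1}$ and $\eta=\eta_m$. Let $\Delta=|Y-R-V^*(x')|$.

*Step 1: exploration.* We claim that

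$$\mathbb E_\pi[\Delta]\le4\zeta\qquad\text{for all }\pi\in\Pi_{\mathcal H}.\tag{A.2}$$

If $m=M$, then $\Delta=0$. Otherwise $\Delta=\Delta_{\hat g,Q^*}$, which is a feasible choice in (3.4) by realizability.

Let $J_k$ be the objective (3.4) with true expectations, and let $\Delta^k=\Delta_{f^k,g^k}$. By (A.1), the empirical objective is uniformly within $(1+\eta T)/T$ of $J_k$. Hence, for every $\pi$ and every $k\le T$,

$$\mathbb E_\pi[\Delta]-\eta T\,\mathbb E_{p'}[\Delta^2]\le J_k(\pi,\Delta)\le J_k(\pi^k,\Delta^k)+\frac{2(1+\eta T)}T.$$

Each $p\circ\pi^k$ is a mixture of policies in $\Pi_{\mathcal H}$. Its law of $x'$ is thus dominated by the pointwise maximum of these policies' laws, which has mass at most $B$. Averaging over $k$ and applying Lemma C.1 gives

$$\mathbb E_\pi[\Delta]\le\eta T\,\mathbb E_{p'}[\Delta^2]+\eta B+\frac{B\log(1+T)}{2\eta T}+\frac{2(1+\eta T)}T.$$

We have $\eta T=B^{m+3}T_m$ and $T=B^{m+4}T_m^2$. Each of the four terms is at most $\zeta$:

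- For the first, part (b) for the recursive call gives $\mathbb E_{p'}[\Delta^2]\le B/T$.
- The second equals $\zeta$.
- For the third, $\log(1+T)\le2^{m+4}\log B\le B^{m+2}$.
- The fourth is at most $4\eta\le\zeta$.

This proves (A.2).

*Step 2: planning.* The policy $\pi^*=\pi_{Q^*}$ lies in $\Pi_{\mathcal H}$ and satisfies $\mathbb E_{\pi^*}[R+V^*(x')]=\mathbb E_p[V^*(x)]$. By (A.1), (A.2) and the choice of $\hat\pi$,

$$\mathbb E_{\hat\pi}[R+V^*(x')]\ge\mathbb E_{\hat\pi}[Y]-4\zeta\ge\mathbb E_{\pi^*}[Y]-6\zeta\ge\mathbb E_p[V^*(x)]-10\zeta.\tag{A.3}$$

This proves (a).

*Step 3: estimation.* Let $y(x)=\mathbb E_{\hat\pi}[Y\mid x]$. We have $\mathbb E_{\hat\pi}[R+V^*(x')\mid x]\le V^*(x)$ pointwise. Thus (A.2) and (A.3) give $\mathbb E_p|y-V^*|\le14\zeta$. Since $|y-V^*|\le2$, it follows that $\mathbb E_p(y-V^*)^2\le28\zeta$.

The quantities $\mathbb E_{\hat\pi}(V_f(x)-Y)^2$ and $\mathbb E_p(V_f-y)^2$ differ by a constant independent of $f$. Comparing $\hat f$ with $Q^*$ and using (A.1), we get $\mathbb E_p(V_{\hat f}-y)^2\le30\zeta$. Therefore

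$$\mathbb E_p(V_{\hat f}-V^*)^2\le2(30+28)\zeta\le B\zeta,$$

which is (b). ∎

**Conclusion.** Let $\pi$ be the output policy and $R_m$ the reward in block $m$. By telescoping,

$$V_1^*(x_1)-V_1^\pi(x_1)=\sum_{m=1}^M\mathbb E\big[V^*(x_{t_m})-R_m-V^*(x_{t_{m+1}})\big],$$

where the expectations are under $\pi$. The $m$-th term is bounded by part (a) for the $m$-th outer call. The sum is at most $MB/T_1\le B^{-8}$. ∎

### A.2 Proof of Theorem 4.2

**Parameters.** Let $s=\log_2b\ge0$, and choose

$$\omega=B^{-1/2},\qquad M=\lceil s\rceil+3,\qquad L=\lceil\log_A(192nM)\rceil.$$

We check (5.1). Its last condition holds by the choice of $L$.

Since $M\le s+4\le4\cdot2^s$, we have $L+1\le\ell+s+12$. Also $\ell\ge4b$, because $B\ge A^4$. The inequality $(s+4)(s+12)+2\le50\cdot2^s$ holds for all $s\ge0$, so

$$M(L+1)+2\le(s+4)\ell+50b\le(s+17)\ell\le H.$$

In particular $M\le H$, and hence $\omega\le(30AH)^{-2}<1/(4M)$. Finally,

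$$A^L\le192nMA\le nB\le n^2,\qquad\omega^{2^{M-1}}=B^{-2^{M-2}}\le B^{-2b}=n^{-2}.$$

Thus (5.1) holds. Proposition 5.1 gives the required properties of the classes. Since $900A^2H^2\le\sqrt B$, Proposition 5.2 gives

$$C_{\rm cov}\le1+\tfrac{886}{900}\rho B\le1+\rho(B-1).$$

**Reduction to Proposition 5.3.** The class $\mathcal F$ is the same for every instance. A learner in Setting II can therefore be viewed as a single-level learner that makes no calls. So Proposition 5.3 applies in both settings. We average over the random instance.

**Part 1.** Conditionally on an episode starting in play, it reaches the goal with probability at most $1/16$. Otherwise it earns at most $1/4$. Its expected regret is thus at least

$$\rho\Big(\frac34-\frac14-\frac1{16}\Big)\ge\frac\rho4.$$

Sum over the $K$ episodes and select an instance attaining at least the average.

**Part 2.** Execute the output policy $\hat\pi$ in one more episode, conditioned to start in play. Let $g$ be its probability of reaching the goal, given $\hat\pi$ and the instance. Proposition 5.3 gives $\mathbb E[g]\le1/16$.

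Since $V_1^{\hat\pi}(x_1)\le\rho(1/4+g)$, the policy can be $\rho/4$-optimal only if $g\ge1/4$. By Markov's inequality this has probability at most $1/4$ on average, and hence on some instance. ∎

### A.3 Proofs of Corollaries 4.3 and 4.4

*Proof of Corollary 4.3.* The upper bound follows from $\mathrm{Regret}(K)\le K$ if $K^{\alpha/512}<B_0$. Otherwise take $n=K$ and $B=\lfloor K^{\alpha/512}\rfloor\ge B_0$. Then

$$\log_2\log_BK\ge9+H/\log_AK,$$

which is (4.1). Run Block-MEX and execute its output in the remaining episodes. Exploration, the failure event and the final suboptimality each contribute at most $K/B$. The regret is at most $3K/B\le6K^{1-\alpha/512}$.

For the lower bound, take $B=(30AH)^4K^{2^{17}\alpha}$. The claim is $\mathfrak R(K)\ge K/(4B)-1$, which is trivial if $B>K$. Otherwise

$$\log_2\log_BK\le H/\log_AK-17.$$

Apply Theorem 4.2 with $n=K$ and $\rho=1/B$. ∎

*Proof of Corollary 4.4.* Take $B=H^c$. For large $H$, this meets the size requirements of both theorems and exceeds $4H^2\log A$. Put $\psi=\log_2H-2\log_2\log_2H$. For a fixed real $t$, let $n=\lceil A^{H/(\psi+t)}\rceil$. As $H\to\infty$,

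$$\frac H{\log_An}=\psi+t+o(1),\qquad\log_2\log_Bn=\psi+\log_2\frac{\log_2A}{c}+o(1).$$

For a sufficiently negative constant $t$, condition (4.1) holds, so $n^*(H)\le n$. For a sufficiently positive constant $t$, condition (4.2) holds, and Theorem 4.2 with $\rho=1$ gives $n^*(H)>n$. ∎

## Appendix B. Proofs for the Hard Examples

### B.1 Proof of Proposition 5.1

By definition, $Q_h^*=F_h^{\theta^*}$ for $h<H_0$ and $Q_h^*=r_h$ for $h\ge H_0$. So $\mathcal F$ is realizable, and the backup of each $Q_{h+1}^*$ lies in the class. Every other member of $\mathcal H^{\theta^*}_{h+1}$ belongs to a decoy $\theta$, and

$$\mathcal T_hF_{h+1}^\theta=G_{h,h+1}^\theta,\qquad\mathcal T_hG_{h+1,j}^\theta=G_{h,j}^\theta.$$

This proves completeness. Each layer has at most $NH$ functions, so

$$\log|\mathcal H^{\theta^*}|\le H(2L\log A+\log H)\le4H^2\log A.$$

The policy that keeps the genuine lock at every move and never quits has value $\rho(1-\gamma)^M\ge3\rho/4$. ∎

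### B.2 Proof of Proposition 5.2

It suffices to treat the larger class $\mathcal H^{\theta^*}$. All its greedy policies take the same action at $x_1$, and likewise at $\bot$. These states contribute at most $1$ per layer. The probability of every other state is proportional to $\rho$, so we take $\rho=1$ from now on.

At each step $h$ in play, a greedy policy *reads* one lock $\theta_h$: its action depends only on $(v^{\theta_h},u^{\theta_h},c^{\theta_h})$. The sequence $(\theta_h)$ is fixed by the policy.

**Lemma B.1.** At every gate, a greedy policy quits if the lock it reads is dead.

*Proof.* Each $F_h^\theta$ or $G_{h,j}^\theta$ is an optimal action-value function of an MDP with a single lock. That lock follows the decoy rules before some step and the genuine rules from that step on.

We show by backward induction that, in any such MDP, quitting is the unique optimal action at gate $m$ when the lock is dead. At gate $M$, continuing earns $0<\kappa_M$. At gate $m<M$, a dead lock is alive at the next gate with probability at most $\omega_{m+1}$. By the induction hypothesis, continuing is worth at most $\kappa_{m+1}+\omega_{m+1}<\kappa_m$. ∎

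For measures $d^\pi$ indexed by the greedy policies, call $\sum_z\max_\pi d^\pi(z)$ their *envelope mass*. It is monotone and subadditive. It does not increase under a Markov kernel that is independent of $\pi$.

For a move at step $t$, let $\tilde z_t$ be the configuration after its resets and before any checkpoint.

**Lemma B.2.** For every move $t$, the measures

$$z\mapsto\Pr\nolimits_\pi(\text{in play with }\beta=0\text{ at step }t,\ \tilde z_t=z)$$

have envelope mass at most $\Gamma:=174AH^2/\omega$.

*Proof.* Let $t$ lie in stage $m$, and let $\tau$ be the first step of stage $\max\{m-1,1\}$. Put $\omega_0=1$.

*Step 1: reaching $\tau$.* Suppose $m\ge2$ and the process is in play with $\beta=0$ at $\tau$. By Lemma B.1, the lock read at each gate $j\le m-2$ was alive there.

That lock was reset in stage $j$. Otherwise it would have died at the checkpoint if it were a decoy, or raised the flag if it were genuine. Its last reset in that stage was therefore a revival. Conditioning stage by stage, the probability of being in play with $\beta=0$ at $\tau$ is at most

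$$S_m=\prod_{j=1}^{m-2}\omega_j=\frac{\omega_{m-1}}\omega.$$

For $m=1$, put $S_1=1$.

*Step 2: a product process.* Condition on the configuration at $\tau$, in which all hidden bits equal $1$. Consider the process from $\tau$ to $t$ with quitting and synchronization disabled. Every path that stays in play with $\beta=0$ has the same probability in this process, so the change gives an upper bound.

In this process the locks evolve independently. Indeed, each unread lock has a fresh uniform cue, so it is kept with probability $1/A$, independently of all other locks. The lock that is read evolves according to its own bits and cue.

Define

$$\Lambda=\frac{16ML\,\omega_{m-1}}{\omega_m},$$

and let $k$ be the least integer with $A^k\ge H\Lambda$. Replace the actions at the last $k$ moves in $[\tau,t]$ by uniform actions. If there are fewer than $k$ moves, replace all of them. The original probability of any event is at most $A^k\le AH\Lambda$ times its new probability, and the locks remain independent.

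*Step 3: one decoy.* Let $\mu$ be the law, in $\tilde z_t$, of a decoy that is never read in this modified process. It does not depend on the configuration at $\tau$. For $m=1$ that configuration is fixed. For $m\ge2$, the decoy is either reset in stage $m-1$ or leaves that stage in state $(0,1)$.

The last move resets it with probability at least $1/2$. Hence, for $u\in\{0,1\}$,

$$\mu(0,u)\ge\frac\gamma4,\qquad\mu(1,u)\ge\frac{\gamma\omega_m}{2L}.\tag{B.1}$$

Now take a decoy that is read at some unreplaced move, and let $d$ be its law in $\tilde z_t$. In this case exactly $k$ moves were replaced. Paths on which the decoy is reset in one of them contribute equally to $d$ and $\mu$.

The remaining paths have total probability $A^{-k}$. Conditionally on them, the decoy is alive with probability at most $2\omega_{m-1}$. This is trivial for $m=1$. For $m\ge2$, being alive requires a revival in stage $m-1$ or $m$ before the replaced moves, and this event is independent of the conditioning. With (B.1), we obtain the pointwise bound

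$$d\le(1+A^{-k}\Lambda)\,\mu\le(1+1/H)\,\mu.$$

*Step 4: combining.* At most $H$ decoys are read. Their joint law with the other decoys is therefore at most $e\,\mu^{\otimes(N-1)}$, for every policy and every configuration at $\tau$. The genuine lock has four states. Since $\Lambda S_m=16ML/\omega$ for every $m$, the envelope mass is at most

$$4e\cdot AH\Lambda S_m\le64e\,AH^2/\omega\le\Gamma.\qquad∎$$

Fix a step $h$ in play. We split the law of $(\beta,z)$ at that step into three parts.

1. **The flag is $0$.** At the first move the configuration is fixed. At a later step it arises from the most recent $\tilde z_t$ through a policy-independent kernel, and possibly a gate that only removes mass. This part has envelope mass at most $\Gamma$.
2. **The flag is $1$ and all decoys have the same bits.** There are at most $16$ such configurations.
3. **The flag is $1$ and the decoys do not all have the same bits.** After the flag is raised, a shared reset makes all decoys equal for the rest of the episode. So does a further checkpoint with no reset before it, since all decoys then die. Neither can have occurred. The flag was therefore raised at the most recent checkpoint, and the decoys' bits are a fixed function of $\tilde z_t$ at that checkpoint. Allowing four states for the genuine lock, this part has envelope mass at most $4\Gamma$.

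Given $(\beta,z)$, the cues and labels are generated independently of the policy. Including the action costs at most a factor of $A$. States in play thus contribute at most

$$A(5\Gamma+16)\le886A^2H^2/\omega.$$

The goal is in a different layer and contributes at most $A$. Restoring the factor $\rho$ proves the proposition. ∎

### B.3 Proof of Proposition 5.3

Fix the start coins. We stop the learner if it would exceed its budget, so its behavior is defined in each experiment below.

Let $E_\theta$ be the event that, in some episode, lock $\theta$ is kept at all $L$ moves of a stage or is alive at gate $M$. This event is determined by the observed states and actions. When $\theta^*=\theta$, reaching the goal implies $E_\theta$.

Define a *reference MDP* in which all $N$ locks are decoys, the flag stays at $0$, and gate $M$ always leads to $\bot$. Let $\mathcal H^0$ be the class that includes the functions $G^\theta_{h,j}$ for every $\theta$. Then $\mathcal H^\theta\subseteq\mathcal H^0$. We compare three experiments, each with uniformly random bijections.

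| Law | MDP | Class used by the oracle |
|---|---|---|
| $P_0$ | reference | $\mathcal H^0$ |
| $P'_\theta$ | reference | $\mathcal H^\theta$ |
| $P_\theta$ | lock $\theta$ is genuine | $\mathcal H^\theta$ |

**Step 1: few locks are followed under $P_0$.** Consider a move at which $j\le N$ locks have been kept throughout the current stage. Let $X_a$ count those among them whose cue is $a$. The cues are fresh and uniform, so

$$\mathbb E\max_aX_a\le\frac jA+\Big(\sum_a\operatorname{Var}X_a\Big)^{1/2}\le\frac jA+\sqrt N.$$

This bounds the expected number still kept, however the action is chosen. Iterating, the expected number kept through a whole stage is at most

$$NA^{-L}+2\sqrt N=3NA^{-L}.$$

A decoy that is alive at gate $M$ had a revival in stage $M$. This has probability at most $\omega_M\le A^{-L}$. Summing over stages and episodes gives

$$\frac1N\sum_\theta P_0(E_\theta)\le2n(3M+1)A^{-L}\le8nMA^{-L}.\tag{B.2}$$

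**Step 2: changing the class.** Run $P_0$ and $P'_\theta$ with the same randomness. If the answer to a call over $\mathcal H^0$ uses only members of $\mathcal H^\theta$, it is also the answer over $\mathcal H^\theta$. So the runs coincide unless the $P_0$-run receives a function in $\mathcal H_h^0\setminus\mathcal H_h^\theta$ for some $h$.

For a fixed $h$, these sets are disjoint as $\theta$ varies. They are empty for $h>M(L+1)$. A run with oracle cost at most $n$ thus meets them for at most $nM(L+1)$ values of $\theta$. Therefore

$$\frac1N\sum_\theta\big(P'_\theta(E_\theta)-P_0(E_\theta)\big)\le\frac{nM(L+1)}N\le nMA^{-L}.\tag{B.3}$$

**Step 3: changing the MDP.** Fix $\theta$ and all bijections other than $\sigma^\theta$. The class $\mathcal H^\theta$ is now fixed, so the oracle is the same map under $P_\theta$ and $P'_\theta$. The bijection $\sigma^\theta$ affects the learner only through the labels of lock $\theta$. At most $T=2nH$ of these are displayed.

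Reveal $\sigma^\theta$ only when a value is needed. The probability that a new index $i^\theta$ repeats an earlier one is at most $T/D$. If it does not, its label is uniform among the unused labels, whatever the hidden bit is. That law is within $T/(2D)$ of uniform in total variation. In each experiment, we may thus replace these labels by independent uniform ones at a total variation cost of at most $2T^2/D$.

After this replacement, the hidden bits of lock $\theta$ affect nothing observable before a checkpoint. If the lock is a decoy and was reset during the stage, we may postpone the draw of its last hidden bit until the checkpoint. It then dies independently with probability $\gamma$.

A genuine lock that was reset during the stage behaves in the same way, and it does not raise the flag. If the lock is dead at gate $M$, neither experiment reaches the goal. All other observable transitions agree. The two experiments can therefore be coupled up to and including the first occurrence of $E_\theta$. Hence

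$$P_\theta(E_\theta)\le P'_\theta(E_\theta)+\frac{4T^2}D\le P'_\theta(E_\theta)+nA^{-L}.\tag{B.4}$$

**Combining the steps.** By (B.2), (B.3), (B.4) and (5.1), the probability of reaching the goal is at most

$$\frac1N\sum_\theta P_\theta(E_\theta)\le10nMA^{-L}\le\frac1{16}.\qquad∎$$

## Appendix C. Technical Lemmas

**Lemma C.1 (Coverability potential).** Let $\bar d\ge0$ be a function on a countable set, with total mass at most $C$. For $k\in[T]$, let $0\le d^k\le\bar d$, and let $\Delta^k$ take values in $[0,1]$. Then, for every $\eta>0$,

$$\sum_{k=1}^T\Big(\langle d^k,\Delta^k\rangle-\eta\sum_{s<k}\langle d^s,(\Delta^k)^2\rangle\Big)\le\eta CT+\frac{C\log(1+T)}{2\eta}.$$

*Proof.* Work on the support of $\bar d$, and put $D^k=\bar d+\sum_{s<k}d^s$. Pointwise,

$$d^k\Delta^k\le\eta D^k(\Delta^k)^2+\frac{(d^k)^2}{4\eta D^k}.$$

The term $\bar d$ in $D^k$ contributes at most $\eta C$ for each $k$. Since $d^k/D^k\le1$ and $u\le2\log(1+u)$ on $[0,1]$,

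$$\sum_k\frac{(d^k)^2}{D^k}\le2\bar d\sum_k\log\frac{D^{k+1}}{D^k}\le2\bar d\log(1+T).$$

Summing over the set proves the claim. ∎

*Proof of Proposition 2.2.* Let $e_h^k=f_h^k-\mathcal T_hf_{h+1}^k$, which lies in $[-1,1]$ by completeness. We use Proposition 5.1 of Liu et al. (2023). It gives absolute constants $c_1,c_2>0$ such that, with probability at least $1-1/K$, for all $k$,

$$\sum_h\big(\mathcal L_h^{k-1}(Q^*)-\mathcal L_h^{k-1}(f^k)\big)\le-c_1\sum_h\sum_{s<k}\mathbb E_{\pi_{f^s}}[(e_h^k)^2]+c_2\iota,$$

where $\iota=H\log(HK^2)+\log|\mathcal H|$. By the choice of $f^k$, the difference $V_1^*(x_1)-V_{1,f^k}(x_1)$ is at most $\eta$ times the left side. Telescoping also gives

$$V_{1,f^k}(x_1)-V_1^{\pi_{f^k}}(x_1)=\sum_h\mathbb E_{\pi_{f^k}}[e_h^k].$$

Apply Lemma C.1 at each layer, with $\Delta^k=|e_h^k|$ and coefficient $c_1\eta$. The squared terms cancel, leaving

$$\mathrm{Regret}(K)\lesssim1+\eta K(\iota+CH)+\frac{CH\log(1+K)}\eta.$$

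Optimizing over $\eta$ finishes the proof. ∎
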